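# Alternation speeds up Blackwell approachability in finite two-player games

Claude

*Autonomous unpublished manuscript*

## Abstract

When two players revise their mixed strategies in turns, a player can keep her regret far below the $\sqrt T$ of simultaneous play. We show that alternation also helps with general vector-valued objectives. Consider any finite game with vector payoffs, in which mixed strategies are observed and payoffs are evaluated in expectation. Under alternation, every closed convex set satisfying Blackwell's condition can be approached at rate $\mathcal O(T^{-3/4})$ against an arbitrary opponent, compared with Blackwell's $T^{-1/2}$. The constant depends only on the numbers of actions and the size of the payoffs.

This rate is optimal in the worst case: a $3\times4$ game with a polyhedral target requires $\Omega(T^{-3/4})$. Since average alternating regret in finite games is $\mathcal O(1/T)$, alternation separates approachability from regret minimization. Finiteness is needed, as a game with an interval of actions requires $\Omega(T^{-2/3})$. The upper bound comes from a minimax argument, and we do not claim an efficient algorithm.

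## 1 Introduction

In *alternating play*, Alice and Bob take turns to revise their mixed strategies. Each strategy of Alice therefore meets two strategies of Bob: one that she has seen, and one that he chooses in reply.

Cevher, Cutkosky, Kavis, Piliouras, Skoulakis and Viano [6] discovered that this timing weakens an adversarial Bob. They obtained $\tilde{\mathcal O}(T^{1/3})$ regret on the simplex and $\mathcal O(\log T)$ regret on the ball. After further work by Hait et al. [10], Tao and Zheng [15] and Zhang [17] showed that the optimal regret with $n$ actions is $\Theta(\log n)$, independently of the horizon.

Regret against a fixed action is only one of the objectives that Alice may have. She may also need to meet long-run constraints, balance loads or issue calibrated forecasts. The common framework for such objectives is Blackwell's *approachability* [5, 12], in which an average vector payoff must be steered into a target set. This leads to our first question.

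***Q1:*** *Does alternation weaken the adversary for every approachable objective, or is the effect special to regret?*

### 1.1 Standard and Alternating Approachability

Alice has $n$ actions and Bob has $m$. The payoff $u(i,j)$ lies in $\mathbb R^k$, equipped with an arbitrary norm $\|\cdot\|$, and extends bilinearly to mixed strategies. The target $\mathcal S\subseteq\mathbb R^k$ is closed and convex.

> **Protocol 1: Standard and Alternating Approachability**
>
> Bob announces an initial strategy $y^0\in\Delta_m$. In each round $t=1,\dots,T$:
>
> 1. Alice chooses $x^t=\mathcal A_t(y^0,\dots,y^{t-1})\in\Delta_n$.
> 2. Bob observes $x^t$ and announces $y^t\in\Delta_m$.
> 3. Alice receives $u(x^t,y^t)$ in the *standard* setting, and $u(x^t,y^{t-1})+u(x^t,y^t)$ in the *alternating* setting.

Let $U^T$ be the sum of the alternating payoffs and let $\bar u^T:=U^T/(2T)$. The *alternating error* of the algorithm $\mathcal A$ is
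$$\mathcal E^{\rm alt}_{\mathcal A}(T):=\sup_{y^0,\dots,y^T}\operatorname{dist}(U^T,2T\mathcal S)=2T\sup_{y^0,\dots,y^T}\operatorname{dist}(\bar u^T,\mathcal S).$$

In the standard setting, $\mathcal S$ can be approached exactly when *Blackwell's condition* holds [5]:
$$\text{for every }y\in\Delta_m\text{ there is }x\in\Delta_n\text{ with }u(x,y)\in\mathcal S.\tag{B}$$
The worst-case cumulative error is then of order $\sqrt T$.

Alternation does not change which convex sets can be approached. Condition (B) remains necessary because Bob can keep his strategy fixed. It remains sufficient because Alice can run Blackwell's algorithm on the strategies $(y^{t-1}+y^t)/2$, which gives error $\mathcal O(\sqrt T)$. What remains is the rate.

***Q2:*** *What is the worst-case order of the alternating error under condition (B)?*

### 1.2 Alternating Approachability and Alternating Game-Play

One round of Protocol 1 represents two consecutive turns of play. Bounds on the alternating error therefore give guarantees for a player whose cost is a nonlinear function of her average payoff, as in load balancing [8]. The following consequence of our main theorem is proved in Section 2.

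**Corollary 1.1.** *Fix a finite game $u$. Let $F:\mathbb R^k\to\mathbb R$ be convex and Lipschitz. Let $\phi:\Delta_m\to\mathbb R$ be concave and Lipschitz, with $\phi(y)\ge\min_xF(u(x,y))$ for all $y$. In alternating play, Alice can guarantee*
$$F(\bar u^T)\le\phi(\bar y^T)+\mathcal O(T^{-3/4}),\qquad\text{where }\bar y^T:=\frac1{2T}\sum_{t=1}^T(y^{t-1}+y^t).$$

### 1.3 Our Contribution and Techniques

We settle ***Q1*** and ***Q2*** for finite games.

- In every finite game, every closed convex target satisfying (B) can be approached with alternating error $\mathcal O(T^{1/4})$ (Theorem 2.1). The algorithm need not know $T$, and the constant does not depend on the target or on the dimension $k$.
- There is a $3\times4$ game with a polyhedral target satisfying (B) in which every algorithm has alternating error $\Omega(T^{1/4})$ (Theorem 2.2).
- If Alice has an interval of actions, the error can be $\Omega(T^{1/3})$, even when Bob has two actions (Theorem 2.3).

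To our knowledge, no bound below $\sqrt T$ was known for general targets. The second result also shows that the equivalence between approachability and no-regret learning [2] cannot preserve rates under alternation, where regret over any fixed polytope is bounded [15].

For the upper bound, minimax duality replaces Bob and the target by a martingale of zero-sum matrix games. Bob profits only by correlating the unpredictable part of his play with the increments of this martingale. Alternation limits the variance that he can produce in the directions that Alice can punish.

The difficulty is that these directions change discontinuously with the matrix. We control the changes with two facts about the trace norm. First, the value of a matrix game is a difference of two convex functions of the matrix. Second, smoothed polar factors vary slowly along a martingale. Together they show that Bob obtains only about $\sqrt T$ units of useful variance without paying for them, and this is worth $T^{1/4}$ to him.

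For the lower bound, we combine a regret requirement with a quota on how often Alice participates. Bob uses the quota to make her nearly inactive whenever he has to make an exploitable move.

### 1.4 Further Related Work

Bailey et al. [4] proved finite regret for unconstrained alternating gradient descent, and Wibisono et al. [16] analyzed alternating mirror descent in zero-sum games. The telescoping of squares in our Lemma 3.6 adapts the mechanism behind [4], Theorem 3.4 of [6], and the variance corrections of [15, 17]. Grand-Clément and Kroer [9] combine alternation with approachability-based regret minimizers to solve saddle-point problems. They do not study approaching a general target against an adversary.

For simultaneous play, Mannor and Perchet [11] study when approachability is fast or slow, and Dann et al. [7] study which reductions to regret preserve its rate. The passage from algorithms to martingales is standard in repeated games with incomplete information [3] and in online learning [1, 13]. Lemma 3.3 uses the square subgames of Shapley and Snow [14], although we know of no earlier statement of that lemma.

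## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm tr}$ for the trace norm. Inequalities between vectors are entrywise, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the all-ones vector. The value of $A\in\mathbb R^{n\times m}$ is
$$\operatorname{val}(A):=\min_{x\in\Delta_n}\max_{y\in\Delta_m}x^\top Ay.$$
It is $1$-Lipschitz in $|\cdot|$. The letter $C$ denotes positive constants that depend only on $n$ and $m$ and may change from line to line.

Given a filtration $(\mathcal F_t)$, we write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. A sequence $(x^t)$ is *predictable* if $x^t$ is $\mathcal F_{t-1}$-measurable. The *drift* of an adapted sequence $(X_t)$ is $\sum_{t=1}^T\mathbb E\,|\mathbb E_{t-1}X_t-X_{t-1}|$.

### 2.1 Alternating Regret and Alternating Approachability

We first explain why the known regret bounds do not answer ***Q2***. The reduction of [2] passes Alice's vector payoffs to a regret minimizer. An alternating regret bound would require the second payoff of round $t$ to equal the first payoff of round $t+1$. These payoffs are $u(x^t,y^t)$ and $u(x^{t+1},y^t)$.

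The same mismatch occurs at the internal nodes of the tree used in [6], where it is small because the strategies move slowly. In approachability, $x^t$ solves a matrix game, and it can jump under an arbitrarily small change of the matrix.

Our results are as follows.

**Theorem 2.1.** *Let $u$ be an $n\times m$ game with $\|u(i,j)\|\le1$ for all $i,j$. Let $\mathcal S$ be a closed convex set satisfying (B). There is a deterministic algorithm $\mathcal A$ such that*
$$\mathcal E^{\rm alt}_{\mathcal A}(T)\le C\,T^{1/4}\qquad\text{for all }T\ge1,$$
*where $C$ depends only on $n$ and $m$.*

**Theorem 2.2.** *There are a $3\times4$ game and a polyhedral cone $\mathcal S\subseteq\mathbb R^3$ satisfying (B) such that every algorithm, even one that knows $T$, has $\mathcal E^{\rm alt}_{\mathcal A}(T)=\Omega(T^{1/4})$.*

**Theorem 2.3.** *There is a game with continuous payoffs in $\mathbb R^2$, action set $[-1,1]$ for Alice and two actions for Bob, with the following property. The target $\mathcal S=\{0\}$ satisfies Blackwell's condition, but every algorithm, even one that knows $T$, has $\mathcal E^{\rm alt}_{\mathcal A}(T)=\Omega(T^{1/3})$.*

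**Remark 2.4.** The lower bounds also hold for the expected error of randomized algorithms. For a fixed sequence of Bob, the distance to the target is convex in Alice's mixed strategies. Replacing them by their expectations therefore cannot increase the expected error.

To obtain Corollary 1.1, apply Theorem 2.1, after rescaling, to the payoff $(u(x,y),y)$ and the target $\{(z,y)\in\mathbb R^k\times\Delta_m:F(z)\le\phi(y)\}$. This target is closed and convex and satisfies (B). The corollary follows because $F$ and $\phi$ are Lipschitz.

## 3 The Finite case

We first translate Theorem 2.1 into a statement about martingales. The proofs of the lemmas in this section are in Appendix A.

**Definition 3.1.** A *scenario* of length $T$ consists of a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, a martingale $A_t\in[-1,1]^{n\times m}$, and an adapted sequence $y^t\in\Delta_m$. Put
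$$B_t:=A_t-\operatorname{val}(A_t)\mathbf 1\mathbf 1^\top,\qquad a^t:=\tfrac12\big(y^{t-1}+\mathbb E_{t-1}y^t\big),\qquad d^t:=y^t-\mathbb E_{t-1}y^t.$$
The *cost* of a predictable sequence $x=(x^t)$ in $\Delta_n$ is
$$\operatorname{Cost}(x):=\mathbb E\sum_{t=1}^T\Big[2(x^t)^\top B_{t-1}a^t+(x^t)^\top(A_t-A_{t-1})d^t\Big].$$

**Lemma 3.2.** *Let $u$ and $\mathcal S$ be as in Theorem 2.1. Suppose that every scenario of length $T$ has a predictable sequence of cost at most $R$. Then some algorithm satisfies $\mathcal E^{\rm alt}_{\mathcal A}(t)\le R+4$ for all $t\le T$.*

The game $B_{t-1}$ has value zero, so its optimal strategies make the first term of the cost nonpositive. We call the second term the *noise*. The Cauchy–Schwarz inequality bounds its total by $C\sqrt T$, which is Blackwell's rate. To improve on this, we need the following property of the value.

**Lemma 3.3.** *There is a convex function $\Psi:\mathbb R^{n\times m}\to\mathbb R$ such that $\Psi+\operatorname{val}$ and $\Psi-\operatorname{val}$ are both convex. Consequently, for every martingale $X_t\in[-2,2]^{n\times m}$, the sequence $\operatorname{val}(X_t)$ has drift at most $C$.*

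In particular, $(B_t)$ has drift at most $C$.

### 3.1 Proof of Theorem 2.1

We measure how much Alice can gain from Bob's predictable behavior while remaining nearly optimal.

**Definition 3.4.** The set of *scales* is $\Sigma:=\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$. For $\sigma\in\Sigma$, a strategy $x\in\Delta_n$ is *$\sigma$-optimal in round $t$* if $B_{t-1}^\top x\le\sigma\mathbf 1$. Define
$$\gamma_t^\sigma:=\max\big\{-x^\top B_{t-1}a^t:\ x\text{ is }\sigma\text{-optimal in round }t\big\}\ge0,\qquad G_\sigma:=\mathbb E\sum_{t=1}^T\gamma^\sigma_t.$$

For the next three lemmas, fix $\epsilon\in\Sigma$ and a predictable sequence $(x^t)$ of $\epsilon$-optimal strategies. We record each strategy together with its slacks:
$$q^t:=\big(x^t,\ \epsilon\mathbf 1-B_{t-1}^\top x^t\big)\in[0,3]^{n+m},\qquad M_t:=\big[\,B_t^\top-\epsilon\mathbf 1\mathbf 1^\top\ \ \ I\,\big]\in\mathbb R^{m\times(n+m)}.$$
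Since $\mathbf 1^\top d^t=0$, these definitions give
$$M_{t-1}q^t=0,\qquad (x^t)^\top(A_t-A_{t-1})d^t=(d^t)^\top M_tq^t.\tag{1}$$
For a scale $\sigma$ and a weight vector $\lambda\in[0,2]^{n+m}$, define the *smoothed polar factor*
$$V_t^{\sigma,\lambda}:=(N_tN_t^\top+\sigma^2I)^{-1/2}N_t,\qquad\text{where }N_t:=M_t\operatorname{diag}(\lambda).$$
Its operator norm is at most $1$. For fixed weights, it moves slowly.

**Lemma 3.5.** *For every $\sigma\in\Sigma$ and every deterministic $\lambda\in[0,2]^{n+m}$,*
$$\mathbb E\sum_{t=1}^T\big|V_t^{\sigma,\lambda}-V_{t-1}^{\sigma,\lambda}\big|^2\le\frac C\sigma.$$

The next lemma bounds Bob's variance in the directions selected by $V_t^{\sigma,\lambda}$. This is the step that benefits from alternation.

**Lemma 3.6.** *For every scale $\sigma\ge\epsilon$ and every deterministic $\lambda\in[0,1]^{n+m}$,*
$$\mathbb E\sum_{t=1}^T\mathrm I[\lambda\le q^t]\,\big|(V_t^{\sigma,\lambda})^\top d^t\big|^2\le\frac C\sigma\Big(G_\sigma+\epsilon T+\sqrt{\sigma T}\Big).$$

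We combine the two lemmas by splitting the noise across scales and rounding $q^t$ at each scale. At scale $\sigma$ there are at most $K_\sigma:=(2+\log_2(1/\sigma))^{n+m}$ possible roundings.

**Lemma 3.7.** *Every predictable sequence of $\epsilon$-optimal strategies satisfies*
$$\mathbb E\sum_{t=1}^T(x^t)^\top(A_t-A_{t-1})d^t\le C\sum_{\sigma\in\Sigma,\ \sigma\ge\epsilon}K_\sigma\Big(\sqrt{G_\sigma}+\sqrt{\epsilon T}+(\sigma T)^{1/4}\Big).$$

*Proof of Theorem 2.1.* Fix a scenario of length $T$. For each $\sigma\in\Sigma$, let $x^{t,\sigma}$ be a predictable maximizer in the definition of $\gamma_t^\sigma$. Set
$$x^t:=\sum_{\sigma\in\Sigma}\rho_\sigma x^{t,\sigma},\qquad\rho_\sigma:=c\,(\sigma T)^{-1/4},$$
where $c$ makes the weights sum to one. The smallest scale lies in $[1/T,2/T)$, so $1/7\le c\le2$.

The cost is linear in $x$. Apply Lemma 3.7 to each sequence $(x^{t,\epsilon})$, and use $\sum_\epsilon\rho_\epsilon=1$ and $\sum_{\sigma\ge\epsilon}K_\sigma\le K_\epsilon^2$. This gives
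$$\operatorname{Cost}(x)\le\sum_\sigma\Big(CK_\sigma\sqrt{G_\sigma}-2\rho_\sigma G_\sigma\Big)+C\sum_\sigma K_\sigma(\sigma T)^{1/4}+C\sum_\epsilon\rho_\epsilon K_\epsilon^2\sqrt{\epsilon T}.$$
Maximizing over $G_\sigma\ge0$ bounds each term of the first sum by $CK_\sigma^2/\rho_\sigma$. Hence
$$\operatorname{Cost}(x)\le CT^{1/4}\sum_{\sigma\in\Sigma}K_\sigma^2\sigma^{1/4}\le CT^{1/4}\sum_{\ell\ge0}(2+\ell)^{2(n+m)}2^{-\ell/4}\le CT^{1/4}.$$

By Lemma 3.2, for each $T$ some algorithm has error at most $CT^{1/4}$ at all times up to $T$. Run these algorithms on consecutive blocks of lengths $1,2,4,\dots$, using Bob's last strategy in one block as the initial strategy of the next. Since $\mathcal S$ is convex, the total error is at most the sum of the errors of the blocks. At any time $T$, this geometric sum is at most $CT^{1/4}$. ∎

### 3.2 Proof of Theorem 2.2

Alice's actions are $i\in\{-1,0,1\}$, where $0$ means that she sits out. Bob's actions are the pairs $(b,w)\in\{0,1\}\times\{-1,1\}$. With the maximum norm on $\mathbb R^3$, let
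$$u\big(i,(b,w)\big):=\big(|i|-b,\ (i-|i|)w,\ (i+|i|)w\big),\qquad\mathcal S:=\{0\}\times(-\infty,0]^2.$$
Thus Alice must participate as often as Bob demands, and must have no regret for the cost $iw$ on the occasions when she participates.

Describe Alice's mixed strategy by $\pi:=\mathbb E|i|$ and $\xi:=\mathbb E\,i$, so that $|\xi|\le\pi$. Describe Bob's by the means $b\in[0,1]$ and $w\in[-1,1]$. The response $\pi=b$, $\xi=-b\operatorname{sign}(w)$ verifies (B). Put
$$z^t:=w^{t-1}+w^t,\qquad R^t:=\sum_{s=1}^t(2\pi^s-b^{s-1}-b^s).$$
Then
$$\operatorname{dist}(U^T,2T\mathcal S)=\max\Big\{|R^T|,\ \sum_t\xi^tz^t+\Big|\sum_t\pi^tz^t\Big|\Big\}.\tag{2}$$

Fix an algorithm. Let $N:=\lfloor\sqrt{T/62}\rfloor$, and take $T$ large enough that $N\ge4$.

Suppose first that some sequence of Bob leads to $|R^t|>\sqrt N$ at a time $t\le T$. He continues with $b=0$ if $R^t>0$, and with $b=1$ otherwise. The next round reduces $|R|$ by at most $1$, and later rounds do not reduce it. The error is then at least $\sqrt N-1$.

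We may therefore assume that $|R^t|\le\sqrt N$ for all sequences and all $t\le T$. Let $\kappa:=1/(56\sqrt N)$. Bob starts from $w^0=0$ and performs $N$ cycles, each with two phases.

1. He plays $b^t=1$. While $\pi^t<1/2$, he plays $w^t=0$. In the first round with $\pi^t\ge1/2$, he takes $w^t$ to be a fresh uniform sign and ends the phase.
2. He plays $b^t=0$. While $\pi^t>\kappa$, he plays $w^t=-w^{t-1}$. In the first round with $\pi^t\le\kappa$, he plays $w^t=0$ and ends the phase.

After the last cycle he keeps $w=0$.

Apart from its first and last rounds, each round of phase 1 decreases $R$ by more than $1$. Likewise, each such round of phase 2 increases $R$ by more than $2\kappa$. A cycle therefore lasts at most $(2\sqrt N+2)+(\sqrt N/\kappa+2)\le62N$ rounds, and all cycles finish by time $T$.

We have $z^t=0$ except in the last round of each phase. The last rounds of phase 2 change each of the two sums in (2) by at most $\kappa N$ in total. In the last rounds of phase 1, $z^t$ is a fresh uniform sign. Their contribution to $\sum_t\xi^tz^t$ thus has mean zero.

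Let $X$ be their contribution to $\sum_t\pi^tz^t$. It is a sum of $N$ conditionally symmetric martingale increments with absolute values in $[1/2,1]$. Hence $\mathbb EX^2\ge N/4$ and $\mathbb EX^4\le\sum_{j<N}(6j+1)\le3N^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt N}{14}.$$
The expectation of (2) is therefore at least $\sqrt N/14-2\kappa N=\sqrt N/28$. Some sequence of Bob attains at least this value, which is $\Omega(T^{1/4})$. ∎

## 4 The Interval case

The proof of Lemma 3.6 punishes Bob by reweighting finitely many actions, so that a small predictable deviation costs him a proportional amount. With a continuum of actions, his loss may be only quadratic in the deviation. A forecasting problem shows that this changes the rate.

### 4.1 Proof of Theorem 2.3

Alice chooses a distribution over forecasts $\xi\in[-1,1]$. Bob mixes over the outcomes $\pm1$, and we describe his strategy by its mean $w\in[-1,1]$. With the $\ell_1$ norm, let
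$$u(\xi,w):=\big(w-\xi,\ \xi(\xi-w)\big),\qquad\mathcal S:=\{0\}.$$
The response $\xi=w$ verifies Blackwell's condition.

Let $L:=\lfloor(T/2)^{1/3}\rfloor\ge1$. Bob plays $w^t=s^t+e^t$, starting from $s^0=e^0=0$, in blocks of $L+1$ rounds.

- In the first round of a block, he draws a uniform sign $\zeta$, adds $\zeta/(2L)$ to $s$, and sets $e=\zeta/2$.
- In the $j$-th of the remaining $L$ rounds, he keeps $s$ fixed and sets $e=(-1)^j(1-j/L)\zeta/2$.

He stops starting new blocks once $|s|=1/2$ or $L^2$ blocks have been played. From then on, $s$ is fixed and $e=0$. All blocks fit within $T$ rounds, $|w^t|\le1$, and $(s^t)$ is a martingale.

We have $\|U^T\|_1\ge s^TU_1^T+U_2^T$. By the martingale property, the expectation of the right-hand side is
$$\sum_t\mathbb E\big[(\xi^t-s^t)(2\xi^t-w^{t-1}-w^t)\big].$$
Condition on the past and on the forecast $\xi^t$, and put $h:=\xi^t-s^{t-1}$ and $r:=\mathbb E_{t-1}[e^{t-1}+e^t]$. The $t$-th term becomes
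$$h(2h-r)+\operatorname{Cov}_{t-1}(s^t,w^t)\ \ge\ \operatorname{Cov}_{t-1}(s^t,w^t)-r^2/8.$$

In the first round of a block, $r=0$ and the covariance is at least $1/(4L)$. In its other rounds, the covariance is zero and $|r|=1/(2L)$. After the last block, both vanish. Each block thus contributes at least $1/(4L)-1/(32L)\ge1/(5L)$.

By Kolmogorov's maximal inequality, at least $L^2/2$ blocks are played with probability at least $1/2$. Therefore $\mathbb E\|U^T\|_1\ge L/20=\Omega(T^{1/3})$. ∎

## 5 Conclusion

In finite games, alternation improves the worst-case rate of approaching a closed convex set from $T^{-1/2}$ to exactly $T^{-3/4}$. The advantage found in [6] thus extends to all approachable convex objectives, while the $1/T$ rate available for regret does not. Two questions remain: how to determine the optimal exponent of a given finite game, and what the worst-case exponent is for finite-dimensional convex action sets.

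**Limitations:** The algorithm of Theorem 2.1 is obtained by duality, and we give no efficient implementation. Our constant grows at least exponentially with the numbers of actions. As in [6], mixed strategies are observed and payoffs are evaluated in expectation. The results do not cover sampled actions or partial feedback.

## References

[1] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[2] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.

[3] R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[4] J. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT, 2020.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

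[6] V. Cevher, A. Cutkosky, A. Kavis, G. Piliouras, S. Skoulakis, L. Viano. Alternation makes the adversary weaker in two-player games. NeurIPS, 2023.

[7] C. Dann, Y. Mansour, M. Mohri, J. Schneider, B. Sivan. Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585, 2024.

[8] E. Even-Dar, R. Kleinberg, S. Mannor, Y. Mansour. Online learning for global cost functions. COLT, 2009.

[9] J. Grand-Clément, C. Kroer. Solving optimization problems with Blackwell approachability. arXiv:2202.12277, 2022.

[10] S. Hait, P. Li, H. Luo, M. Zhang. Alternating regret for online convex optimization. COLT, 2025.

[11] S. Mannor, V. Perchet. Approachability, fast and slow. COLT, 2013.

[12] V. Perchet. Approachability, regret and calibration: implications and equivalences. *Journal of Dynamics and Games*, 1:181–254, 2014.

[13] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: beyond regret. COLT, 2011.

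[14] L. Shapley, R. Snow. Basic solutions of discrete games. In *Contributions to the Theory of Games I*. Princeton University Press, 1950.

[15] Y. Tao, W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.

[16] A. Wibisono, M. Tao, G. Piliouras. Alternating mirror descent for constrained min-max games. NeurIPS, 2022.

[17] M. Zhang. Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182, 2026.

## A Omitted Proofs of Section 3

### A.1 Auxiliary Lemma

We use an elementary identity of a kind familiar from the perturbation theory of polar decompositions.

**Lemma A.1.** *Let $X,X'$ be matrices of the same size and of full row rank. Put $H:=(XX^\top)^{1/2}$ and $W:=H^{-1}X$, and define $H',W'$ likewise. Then*
$$\|X'\|_{\rm tr}-\|X\|_{\rm tr}-\langle W,X'-X\rangle=\tfrac12\big|(H')^{1/2}(W'-W)\big|^2.$$

*Proof.* We have $WW^\top=W'W'^\top=I$ and $\langle W,X\rangle=\operatorname{tr}H=\|X\|_{\rm tr}$. Expanding shows that both sides equal $\operatorname{tr}H'-\langle W,X'\rangle$. ∎

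### A.2 Proof of Lemma 3.2

Intersecting $\mathcal S$ with the unit ball preserves (B) and can only increase the error. We may thus assume that $\mathcal S$ is compact. Let $h(\theta):=\max_{z\in\mathcal S}\theta^\top z$, and let $\Theta$ be the unit ball of the dual norm. Then
$$\operatorname{dist}(U,2t\mathcal S)=\max_{\theta\in\Theta}\big[\theta^\top U-2t\,h(\theta)\big].$$
The matrix $A(\theta):=(\theta^\top u(i,j))_{ij}$ has entries in $[-1,1]$. By (B) and the minimax theorem, $\operatorname{val}(A(\theta))\le h(\theta)$.

Alice can round Bob's strategies to a finite $1/T$-net of $\Delta_m$ in the $\ell_1$ norm. This changes every $U^t$ with $t\le T$ by at most $2$. So it suffices to achieve error $R+2$ when Bob plays in the net.

Let $\Omega$ be the finite set of sequences $\omega=(y^0,\dots,y^\tau)$ in the net, with $1\le\tau\le T$. The algorithms form a finite product of simplices, and $U^\tau$ is affine in the algorithm. We apply the minimax theorem twice: first over distributions on $\Omega$, then over maps $\theta:\Omega\to\Theta$. This yields a distribution and a map such that
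$$\min_{\mathcal A}\max_{\omega}\operatorname{dist}(U^\tau,2\tau\mathcal S)=\min_{\mathcal A}\mathbb E\big[\theta^\top U^\tau-2\tau h(\theta)\big].\tag{3}$$

Let $\mathcal F_t$ record $y^0,\dots,y^{\min(t,\tau)}$ and whether $\tau\le t$. Set $A_t:=A(\mathbb E_t\theta)$. This martingale is constant from time $\tau$ on. For $t>\tau$, let $y^t$ be a fixed optimal strategy of Bob in $A_\tau$. This defines a scenario. Let $(x^t)$ be a predictable sequence of cost at most $R$ in it.

On the event $\{\tau\ge t\}\in\mathcal F_{t-1}$, the strategy $x^t$ is a function of $y^0,\dots,y^{t-1}$. The sequence therefore defines an algorithm, with arbitrary choices on histories of probability zero. On the same event,
$$\mathbb E_{t-1}\,\theta^\top\big(u(x^t,y^{t-1})+u(x^t,y^t)\big)=2(x^t)^\top A_{t-1}a^t+\mathbb E_{t-1}\big[(x^t)^\top(A_t-A_{t-1})d^t\big].$$
Jensen's inequality gives $\mathbb E_{t-1}h(\theta)\ge\operatorname{val}(A_{t-1})$. Hence (3) is at most the part of $\operatorname{Cost}(x)$ contributed by the rounds $t\le\tau$.

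Round $\tau+1$ contributes at least $-2$ to the cost. Later rounds contribute nonnegative amounts, because $B_\tau y^t\ge0$ for $t>\tau$. So (3) is at most $R+2$. ∎

### A.3 Proof of Lemma 3.3

For an index set $J$ with $|J|\ge2$, let $O_J$ be a $|J|\times(|J|-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp\subseteq\mathbb R^J$. Let $\mathcal L$ be the finite family of linear maps
$$A\mapsto O_J^\top A_{IJ}^\top\quad(|J|\ge2),\qquad A\mapsto O_I^\top A_{IJ}\quad(|I|\ge2),$$
where $I\subseteq[n]$ and $J\subseteq[m]$ are nonempty and $A_{IJ}$ is the corresponding submatrix. Each $L\in\mathcal L$ is onto, and its adjoint $L^*$ preserves the Frobenius norm. Define
$$\Psi(A):=\sqrt n\sum_{L\in\mathcal L}\|L(A)\|_{\rm tr}.$$
Let $Z$ be the set of $A$ for which some square $L(A)$ is singular. It is a proper algebraic subset of $\mathbb R^{n\times m}$. Let $f$ denote either of the functions $\Psi\pm\operatorname{val}$.

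**Step 1: $f$ is locally convex outside $Z$.** Let $A\notin Z$, and let $p,y$ be optimal strategies with supports $I,J$. Let $J'\supseteq J$ be the set of pure best replies to $p$, and $I'\supseteq I$ the set of pure best replies to $y$.

Suppose that $|J'|>|I|$, and choose $J''\subseteq J'$ of size $|I|+1$. The square matrix $O_{J''}^\top A_{IJ''}^\top$ then annihilates $p$, which contradicts $A\notin Z$. Together with the symmetric argument, this gives
$$|J|\le|J'|\le|I|\le|I'|\le|J|.$$
So all four sets have the same size $r$. If $r=1$, the value is linear near $A$. Assume $r\ge2$, and regard $p$ and $y$ as vectors indexed by their supports.

The matrix $X:=O_J^\top A_{IJ}^\top$ satisfies $Xp=0$. It has full row rank, since deleting any column leaves a square member of the family. Put $K:=O_I^\top A_{IJ}O_J=O_I^\top X^\top$.

Let $z\perp p$, and write $z=z_0+c\mathbf 1$ with $z_0\perp\mathbf 1$. Then $c=-(p-\mathbf 1/r)^\top z_0$, and so
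$$|z|^2=|z_0|^2+rc^2\le r|p|^2|z_0|^2\le r|z_0|^2.$$
Applying this to the range of $X^\top$ gives
$$XX^\top\preceq rK^\top K.\tag{4}$$

In particular, $K$ is invertible. The equations $O_I^\top A_{IJ}y=0$, $O_J^\top A_{IJ}^\top p=0$ and $\mathbf 1^\top y=\mathbf 1^\top p=1$ therefore determine $p$ and $y$ as smooth functions of the matrix near $A$. These solutions remain optimal nearby, because their entries are positive and all actions outside $I,J$ are strictly worse.

Differentiate along $A+sE$, and put $g:=O_J^\top E_{IJ}^\top p$ and $\tilde g:=O_I^\top E_{IJ}y$. The equations give $\dot y=-O_JK^{-1}\tilde g$ and $\dot p=-O_IK^{-\top}g$. The first derivative of the value is $p^\top E_{IJ}y$, so the second is $-2g^\top K^{-1}\tilde g$. By the singular value decomposition of $K$,
$$|\operatorname{val}''|\le g^\top(K^\top K)^{-1/2}g+\tilde g^\top(KK^\top)^{-1/2}\tilde g.\tag{5}$$

Apply Lemma A.1 to $X$ and $X_s:=X+sO_J^\top E_{IJ}^\top$, writing $H_s,W_s$ for the factors of $X_s$. We have $Wp=0$, $W_sp=sH_s^{-1}g$ and $|p|\le1$. The right-hand side of Lemma A.1 is thus at least $\frac{s^2}2g^\top H_s^{-1}g$. Using (4) and the operator monotonicity of the square root,
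$$\frac{d^2}{ds^2}\|X_s\|_{\rm tr}\Big|_{s=0}\ge g^\top(XX^\top)^{-1/2}g\ge r^{-1/2}\,g^\top(K^\top K)^{-1/2}g.$$

The summand $\|O_I^\top A_{IJ}\|_{\rm tr}$ controls the second term of (5) in the same way. Since $r\le n$, these two summands of $\Psi$ together have second derivative at least $|\operatorname{val}''|$ throughout a neighborhood of $A$. The other summands are convex, which completes Step 1.

**Step 2: crossing $Z$.** For square $L\in\mathcal L$, let $Z_L$ be the smooth hypersurface on which $L(A)$ has corank one. Call $A\in Z$ *regular* if, for some $L$, it lies in $Z_L$ and the restriction of $\operatorname{val}$ to $Z_L$ is differentiable at $A$.

The matrices for which some square $L(A)$ has corank at least two form a finite union of manifolds of codimension at least four. By Rademacher's theorem on each $Z_L$, the non-regular points of $Z$ therefore have zero $(nm-1)$-dimensional Hausdorff measure.

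Let $A\in Z_L$ be regular, with $L$ as in the definition. Let $a,b$ be unit left and right null vectors of $L(A)$. Then $\nu:=L^*(ab^\top)$ is a unit normal to $Z_L$ at $A$. If $W$ is the partial isometry in the polar decomposition of $L(A)$, both $W+ab^\top$ and $W-ab^\top$ are subgradients of the trace norm there. Hence, for every direction $E$ and every $s>0$,
$$\Psi(A+sE)+\Psi(A-sE)-2\Psi(A)\ge2s\,|\langle\nu,E\rangle|.$$

In the tangent direction $E-\langle\nu,E\rangle\nu$, the corresponding second difference of $\operatorname{val}$ is $o(s)$, by regularity and the Lipschitz property. Since $\operatorname{val}$ is $1$-Lipschitz,
$$\big|\operatorname{val}(A+sE)+\operatorname{val}(A-sE)-2\operatorname{val}(A)\big|\le2s\,|\langle\nu,E\rangle|+o(s).$$
It follows that
$$f(A+sE)+f(A-sE)-2f(A)\ge-o(s).\tag{6}$$

**Step 3: global convexity.** Fix a direction $E\ne0$. Almost every line parallel to $E$ avoids the non-regular points and is not contained in $Z$. Such a line meets $Z$ in finitely many points.

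By Step 1, $f$ is convex between these points. Being Lipschitz, it has finite one-sided derivatives at each of them. By (6), the right derivative is at least the left one. So $f$ is convex on almost every line parallel to $E$, and by continuity on every such line.

Finally, let $X_t\in[-2,2]^{n\times m}$ be a martingale. Jensen's inequality for $\Psi\pm\operatorname{val}$ gives
$$\big|\mathbb E_{t-1}\operatorname{val}(X_t)-\operatorname{val}(X_{t-1})\big|\le\mathbb E_{t-1}\Psi(X_t)-\Psi(X_{t-1}).$$
The expectations of the right-hand sides telescope to at most $C$. ∎

### A.4 Proof of Lemma 3.5

Write $V_t:=V_t^{\sigma,\lambda}$, and apply Lemma A.1 to the matrices $X_t:=[\,N_t\ \ \sigma I\,]$. Here $H_t\succeq\sigma I$, and $V_t$ is the first block of $W_t$. Therefore
$$\frac\sigma2|V_t-V_{t-1}|^2\le\|X_t\|_{\rm tr}-\|X_{t-1}\|_{\rm tr}-\langle V_{t-1},N_t-N_{t-1}\rangle.$$
Sum over $t$ and take expectations. The trace norms telescope to at most $C$. The matrix $V_{t-1}$ is bounded and $\mathcal F_{t-1}$-measurable, and $(N_t)$ has drift at most $C$ by Lemma 3.3. So the inner products also contribute at most $C$. ∎

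### A.5 Proof of Lemma 3.6

Write $V_t:=V_t^{\sigma,\lambda}$ and $\lambda=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^m$. We may assume $\mathbf 1^\top\alpha\le1$, since otherwise $\lambda\le q^t$ never holds. Put $\delta:=\sqrt{\sigma/T}$. As $\sigma\ge1/T$, we have $\delta\le\sigma$.

**Step 1: grouping the relevant rounds into few intervals.** Define
$$\Gamma_t:=\min_{p\in\Delta_n,\ p\ge\alpha}\ \max_{j}\,(B_t^\top p+\beta)_j\ \ge0.$$
If $\lambda\le q^t$, the choice $p=x^t$ shows that $\Gamma_{t-1}\le\epsilon$. Substituting $p=\alpha+(1-\mathbf 1^\top\alpha)x$ with $x\in\Delta_n$ gives
$$\Gamma_t=\operatorname{val}\Big((1-\mathbf 1^\top\alpha)A_t+\mathbf 1(A_t^\top\alpha+\beta)^\top\Big)-\operatorname{val}(A_t).$$
Both arguments are martingales with entries in $[-2,2]$. By Lemma 3.3, $(\Gamma_t)$ has drift at most $C$.

Define an adapted switch by $\chi_{-1}:=0$ and
$$\chi_t:=\begin{cases}1&\text{if }\Gamma_t\le\epsilon,\\0&\text{if }\Gamma_t\ge\epsilon+\delta,\\\chi_{t-1}&\text{otherwise.}\end{cases}$$
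Then $\mathrm I[\lambda\le q^t]\le\chi_{t-1}$. Let $D$ be the number of times the switch turns off.

We bound $D$ by Doob's upcrossing argument. In the sum $\sum_t\chi_{t-1}(\Gamma_t-\Gamma_{t-1})$, each completed on-interval contributes at least $\delta$, and an unfinished one contributes at least $-\epsilon$. The expectation of this sum is at most the drift of $(\Gamma_t)$. Hence
$$\mathbb ED\le C/\delta.\tag{7}$$

**Step 2: Alice's gain while the switch is on.** Suppose that $\chi_{t-1}=1$. Drop the index $t-1$ from $B,M,N,V$. We claim that
$$\sigma|V^\top a^t|\le6\gamma_t^\sigma+2\delta+3\epsilon.\tag{8}$$

Choose a unit vector $e$ with $(a^t)^\top Ve=|V^\top a^t|$, and set $\xi:=\sigma(N^\top N+\sigma^2I)^{-1/2}e$. Then $|\xi|\le1$ and $N\xi=\sigma Ve$.

Let $p$ attain $\Gamma_{t-1}$. Since $\Gamma_{t-1}<\epsilon+\delta$, the vector $q':=(p,\beta)$ satisfies $q'\ge\lambda$ and $Mq'\le\delta\mathbf 1$. Define
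$$(\tilde p,\tilde\beta):=q'-\tfrac12\operatorname{diag}(\lambda)\xi.$$
This vector is nonnegative, and $\mathbf 1^\top\tilde p\le3/2$. Multiplying it by $M$ and discarding $\tilde\beta\ge0$ gives
$$B^\top\tilde p\le\big(\delta+\tfrac32\epsilon\big)\mathbf 1-\tfrac\sigma2Ve\le3\sigma\mathbf 1.$$

Let $p^*$ be an optimal strategy in $B$, so that $B^\top p^*\le0$. The strategy
$$x:=\tfrac13\tilde p+\big(1-\tfrac13\mathbf 1^\top\tilde p\big)p^*\in\Delta_n$$
satisfies $B^\top x\le\frac13B^\top\tilde p$, and is therefore $\sigma$-optimal. Since $a^t\in\Delta_m$,
$$\gamma_t^\sigma\ge-x^\top Ba^t\ge\tfrac13\Big(\tfrac\sigma2|V^\top a^t|-\delta-\tfrac32\epsilon\Big),$$
which is (8).

**Step 3: telescoping.** Let $Q_t:=|V_t^\top y^t|^2\in[0,1]$. Since $\mathbb E_{t-1}y^t=2a^t-y^{t-1}$,
$$\begin{aligned}\mathbb E_{t-1}|V_{t-1}^\top y^t|^2&=\mathbb E_{t-1}|V_{t-1}^\top d^t|^2+|V_{t-1}^\top y^{t-1}-2V_{t-1}^\top a^t|^2\\&\ge\mathbb E_{t-1}|V_{t-1}^\top d^t|^2+Q_{t-1}-4|V_{t-1}^\top a^t|.\end{aligned}$$
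Replacing $V_{t-1}$ by $V_t$ changes each of $|V_{t-1}^\top y^t|^2$ and $|V_{t-1}^\top d^t|^2$ by at most $C|V_t-V_{t-1}|$. Therefore
$$\mathbb E_{t-1}|V_t^\top d^t|^2\le\mathbb E_{t-1}\big[Q_t-Q_{t-1}+C|V_t-V_{t-1}|\big]+4|V_{t-1}^\top a^t|.$$

Multiply by $\chi_{t-1}$, sum over $t$ and take expectations. The differences of $Q$ telescope within each on-interval, so they contribute at most $\mathbb ED+1$. By Lemma 3.5 and Cauchy–Schwarz, the increments of $V$ contribute at most $C\sqrt{T/\sigma}$. With (7) and (8), we obtain
$$\mathbb E\sum_t\chi_{t-1}|V_t^\top d^t|^2\le\frac C\delta+C\sqrt{T/\sigma}+\frac C\sigma\big(G_\sigma+\epsilon T+\delta T\big).$$
The lemma follows because $1/\delta=\delta T/\sigma=\sqrt{T/\sigma}$. ∎

### A.6 Proof of Lemma 3.7

Fix a round $t$, and write $q:=q^t$, $d:=d^t$ and $g:=M_tq$. By (1), the noise of this round is $d^\top g$.

For $\sigma\in\Sigma$, obtain $\lambda(\sigma)$ by rounding each entry of $q$ down to the set $\{0\}\cup\{\sigma'\in\Sigma:\sigma'\ge\sigma\}$. This vector takes at most $K_\sigma$ values. Put $\lambda(2):=0$ and $\mu(\sigma):=\lambda(\sigma)+\sigma\mathbf 1$. Then
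$$\lambda(2\sigma)\le\lambda(\sigma)\le q\le3\mu(\sigma),\qquad\mu(\sigma)\le\lambda(2\sigma)+2\sigma\mathbf 1.\tag{9}$$

For $\sigma\in\Sigma\cup\{2\}$, define
$$P_\sigma:=\Big(I+\sigma^{-2}M_t\operatorname{diag}(\lambda(\sigma))^2M_t^\top\Big)^{-1}.$$
By (9), we have $I=P_2\succeq P_1\succeq P_{1/2}\succeq\cdots\succ0$. For $\sigma\in\Sigma$ we also have $I-P_\sigma=V_t^{\sigma,\lambda(\sigma)}(V_t^{\sigma,\lambda(\sigma)})^\top$. Decompose the noise as
$$d^\top g=d^\top P_\epsilon g+\sum_{\sigma\in\Sigma,\ \sigma\ge\epsilon}d^\top(P_{2\sigma}-P_\sigma)g.$$

The matrix $P_{2\sigma}-P_\sigma$ is positive semidefinite and lies below both $P_{2\sigma}$ and $I-P_\sigma$. The Cauchy–Schwarz inequality thus gives
$$d^\top g\le|d|\,(g^\top P_{2\epsilon}g)^{1/2}+\sum_{\sigma\ge\epsilon}(g^\top P_{2\sigma}g)^{1/2}\,\big|(V_t^{\sigma,\lambda(\sigma)})^\top d\big|.\tag{10}$$

We next bound $g^\top P_{2\sigma}g$. Let $\mu:=\mu(\sigma)$ and $N:=M_t\operatorname{diag}(\mu)$. The last inequality of (9) and the boundedness of $M_t$ give $NN^\top+\sigma^2I\preceq C\sigma^2P_{2\sigma}^{-1}$. Inverting,
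$$P_{2\sigma}\preceq C\sigma^2(NN^\top+\sigma^2I)^{-1}.$$
The vector $r:=\operatorname{diag}(\mu)^{-1}q$ has entries in $[0,3]$. By (1),
$$V_{t-1}^{\sigma,\mu}r=0,\qquad V_t^{\sigma,\mu}r=(NN^\top+\sigma^2I)^{-1/2}g.$$
Consequently,
$$(g^\top P_{2\sigma}g)^{1/2}\le C\sigma\,\big|V_t^{\sigma,\mu}-V_{t-1}^{\sigma,\mu}\big|.\tag{11}$$

Now insert (11) into (10) and sum over $t$. For each scale $\sigma\ge\epsilon$, split the rounds according to the value of $\lambda(\sigma)$. For a fixed value $\lambda$, the event $\lambda(\sigma)=\lambda$ implies $\lambda\le q^t$. Apply Cauchy–Schwarz, Lemma 3.5 with the weights $\lambda+\sigma\mathbf 1$, and Lemma 3.6 with the weights $\lambda$. The expected contribution of the pair $(\sigma,\lambda)$ to the sum in (10) is then at most
$$C\sigma\cdot\sigma^{-1/2}\cdot\sigma^{-1/2}\big(G_\sigma+\epsilon T+\sqrt{\sigma T}\big)^{1/2}\le C\Big(\sqrt{G_\sigma}+\sqrt{\epsilon T}+(\sigma T)^{1/4}\Big).$$

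In the same way, $|d|\le\sqrt2$ and Lemma 3.5 show that each value of $\lambda(\epsilon)$ contributes at most $C\epsilon\sqrt{T/\epsilon}=C\sqrt{\epsilon T}$ through the first term of (10). Summing over the at most $K_\sigma$ values at each scale proves the lemma. ∎
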